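\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Optimal Size and Location of Limit Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small investor uses market orders as well as limit orders of arbitrary size at finitely many price levels. For expected profits net of a convex inventory cost, we solve her problem exactly, allowing for adverse selection and non-Markovian dynamics with bounded coefficients. If limit orders are filled in full, the problem splits into one scalar equation for each share. For small spreads, frequent orders, and vanishing profits, the solution for quadratic costs is optimal at the leading order for every utility whose absolute risk aversion is bounded and bounded away from zero. If, in addition, the market parameters move slowly relative to the order flow, we obtain the order sizes at all levels and the investor's welfare in closed form. The exact solution extends to partial execution by orders whose volumes are i.i.d.\ with a bounded density.
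\end{abstract}

\section{Introduction}

A liquidity provider has to decide where to place her limit orders and how large to make them. Analytical models usually fix one of these two choices. In the tradition of Ho and Stoll \cite{HS} and Avellaneda and Stoikov \cite{AS}, she quotes prices for trades whose size is constant \cite{GLF} or selected by the client \cite{BG}. In the models of K\"uhn and Stroh \cite{KS} and K\"uhn and Muhle-Karbe \cite{KMK}, she selects the sizes, but may only post at the best bid and ask. The latter authors find explicit asymptotic formulas for general dynamics and preferences, and pose a tractable joint treatment of size and location as an open problem \cite[Section 5]{KMK}. Optimal price schedules are known in one-period models \cite{BMR,HMS,MMR}. For the dynamic problem with inventory risk, recent work uses reinforcement learning in simulated order books \cite{CW}.

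The present paper solves the joint problem for a small investor. As in \cite{KMK}, she does not move prices, does not keep track of queue positions, and revises her orders for free. She can post any amounts at $n$ levels on each side of the book, and she can send market orders. Each incoming order reaches a random level and executes her orders up to that level, each at its own limit price. It may also move the mid price, the spread, and future order flow.

Our first result involves no asymptotics. Suppose the investor maximizes expected profits net of a convex running cost of inventory, and the model coefficients are bounded. Label the shares by real numbers, so that an investor with position $\varphi$ holds the shares $x<\varphi$. We show that each share can be managed as if the others did not exist. Its shadow price solves a scalar backward equation, reflected at the bid and ask prices, in which $x$ is merely a parameter. The share is posted at the level that maximizes the expected gain relative to this shadow price. In aggregate, every level $k$ has two \emph{target positions} $\beta^{b,k}_t$ and $\beta^{a,k}_t$, which do not depend on the current inventory. An incoming sell order that reaches level $k$ takes the position to $\varphi_{t-}\vee\beta_t^{b,k}$, and a buy order takes it to $\varphi_{t-}\wedge\beta_t^{a,k}$.

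Our second result concerns the regime of \cite{KMK}, with spreads of order $\eps$ and arrival rates of order $\eps^{-\vt}$, $\vt\in(0,1)$. There, the exact solution for quadratic costs is optimal at the leading order for the whole class of utility functions considered in \cite{KMK}. This holds even if spreads and arrival rates change with every trade.

If they move slowly instead, the solution becomes fully explicit. Let $\alpha^{b,k}$ be the rate at which a buy order at level $k$ is executed, and $e^{b,k}$ its distance from the mid price less the expected adverse price move upon execution. Define $\alpha^{a,k}$ and $e^{a,k}$ likewise for sell orders. With $\alpha^{i,n+1}=e^{i,n+1}=0$, set
\begin{equation}\label{psi}
\nu^{i,k}=\alpha^{i,k}-\alpha^{i,k+1},\qquad
\psi^{i,k}=\max_{j\le k}\ \min_{k<l\le n+1}\frac{\alpha^{i,j}e^{i,j}-\alpha^{i,l}e^{i,l}}{\alpha^{i,j}-\alpha^{i,l}},\qquad i\in\{b,a\}.
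\end{equation}
Thus $\nu^{i,k}$ is the rate of orders that stop at level $k$, and $\psi^{i,k}$ is the marginal revenue from serving them, ironed as in Myerson's theory of auctions \cite{My}. If the mid price has drift $\mu$ and volatility $\sigma$, and $\gamma$ is the investor's absolute risk aversion, then the leading-order optimal targets are
\begin{equation}\label{targets}
\begin{split}
\beta^{b,k}&=\frac1{\gamma\sigma^2}\Big(\mu+\sum_{j=1}^n\nu^{a,j}(\psi^{a,j}+\psi^{b,k})^+-\sum_{j=1}^n\nu^{b,j}(\psi^{b,j}-\psi^{b,k})^+\Big),\\
\beta^{a,k}&=\frac1{\gamma\sigma^2}\Big(\mu-\sum_{j=1}^n\nu^{b,j}(\psi^{b,j}+\psi^{a,k})^++\sum_{j=1}^n\nu^{a,j}(\psi^{a,j}-\psi^{a,k})^+\Big).
\end{split}
\end{equation}
Each target is a Merton position with two corrections. The first sum is the revenue from unwinding the trade on the other side of the book. The second has no counterpart with a single level: it is the value of waiting for a deeper order on the same side. The corresponding certainty equivalent gain is $E[\int_0^T\rho_t\,dt]$, where
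\begin{equation}\label{welfare}
\rho=\frac1{2\gamma\sigma^2}\Big(\mu^2+\sum_{j,k=1}^n\nu^{b,j}\nu^{a,k}\big((\psi^{b,j}+\psi^{a,k})^+\big)^2\Big).
\end{equation}
Hence speculation and liquidity provision contribute additively, and the value of the latter is a sum over all possible round trips.

For example, take a single level at the half-spread $s$, and let each incoming order move the price by $\kappa s$. Then $\psi^{i,1}=(1-\kappa)s$ and $\mu=\kappa s(\alpha^{a,1}-\alpha^{b,1})$, so that
\[
\beta^{b,1}=\frac{2s\big((1-\frac\kappa2)\alpha^{a,1}-\frac\kappa2\alpha^{b,1}\big)}{\gamma\sigma^2}.
\]
This is the trading boundary found in \cite{KMK}.\footnote{We measure positions in shares and bound spreads and volatilities in absolute terms, whereas \cite{KMK} uses monetary positions and relative terms. The formulas agree after this change of units, but neither set of boundedness assumptions contains the other.} With many levels, the welfare gain can exceed that of any fixed pair of levels by an arbitrarily large factor (Remark~\ref{rem:gain}).

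Finally, we drop the assumption of full execution for the criterion with inventory costs. If incoming orders have i.i.d.\ volumes with a bounded density, independent of the market, then missed executions act exactly like an additional convex inventory cost. The optimal policy therefore keeps its form. Earlier models with partial execution confine limit orders to the best quotes \cite{GP,PRS}.

Several of our tools come from elsewhere. Slicing an inventory into single units links singular control to optimal switching \cite{GT} and to Dynkin games \cite{KW}, and is also used in inventory theory \cite{MT}. Nested targets are familiar from airline seat allocation \cite{BM}. Virtual values appear in the static market making models \cite{BMR,HMS,MMR}. Doubly reflected backward equations and their penalization go back to \cite{CK}, and forward-backward equations are used in \cite{GJN} for market making with one quote per side and absolutely continuous order flow. Our main observation is that the slicing is exact for a whole book of limit orders. Because executions at different levels are nested, the orders chosen for the individual shares never conflict.

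Section~\ref{sec:model} sets up the model. The main results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:partial} treats partial execution.

\section{Model}\label{sec:model}

\subsection{Limit Order Market}

Fix a filtered probability space $(\Omega,\F,(\F_t)_{t\in[0,T]},P)$ with the usual conditions. We call a c\`adl\`ag adapted process $Y$ \emph{regular} if it is bounded and there is a bounded predictable process $\D Y$, its drift, such that $Y-\int_0^\cdot\D Y_t\,dt$ is a martingale. Relations that involve drifts or intensities are meant $dP\otimes dt$-a.e.

Cash earns no interest. The risky asset has mid price $S$ and half-spread $s$, so market orders buy at $S_t+s_t$ and sell at $S_t-s_t$. For $k=1,\dots,n$, limit buy orders can be placed at the price $S_{t-}-d^{b,k}_t$ and limit sell orders at $S_{t-}+d^{a,k}_t$. These prices may, for instance, be the $n$ nearest points of a tick grid.

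The investor's buy and sell orders at level $k$ are executed at the jumps of counting processes $N^{b,k}$ and $N^{a,k}$, with intensities $\alpha^{b,k}$ and $\alpha^{a,k}$. Price priority means that
\begin{equation}\label{nested}
\Delta N^{i,1}\ge\Delta N^{i,2}\ge\dots\ge\Delta N^{i,n},\qquad i\in\{b,a\}.
\end{equation}
The processes $N^{b,1}$ and $N^{a,1}$ have no common jumps, and $N=N^{b,1}+N^{a,1}$ counts all incoming orders. A fictitious level $n+1$ with $N^{i,n+1}=d^{i,n+1}=0$ stands for not placing an order. Relative to the mid price after the trade, an execution at level $k$ earns the \emph{margin}
\[
m^{b,k}=d^{b,k}+\Delta S,\qquad m^{a,k}=d^{a,k}-\Delta S.
\]

\begin{assumption}\label{ass:market}
\begin{enumerate}
\item[(i)] $S-\int_0^\cdot\mu_t\,dt$ is a square-integrable martingale with bounded jumps. The half-spread $s$ is regular, positive, and bounded away from zero.
\item[(ii)] $\mu$, $d^{i,k}$, and $\alpha^{i,k}$ are bounded and predictable. We write $K=\|\alpha^{b,1}+\alpha^{a,1}\|_\infty$.
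\item[(iii)] $m^{i,k}_t\le s_t$ whenever $\Delta N^{i,k}_t=1$.
\end{enumerate}
\end{assumption}

Condition (iii) says that, right after a sell order has traded down to some price, the best bid does not exceed that price, and symmetrically for buy orders. Beyond this, the dependence between prices, spreads, and order flow is arbitrary.

\begin{definition}
A \emph{strategy} consists of limit order sizes $L^{i,k}\ge0$, which are bounded and predictable, and cumulative market orders $M^b,M^a$, which are adapted, c\`adl\`ag, nondecreasing, and integrable, with $M^i_{0-}=0$. Its \emph{position}
\[
\varphi=M^b-M^a+\sum_k\int_0^\cdot L^{b,k}\,dN^{b,k}-\sum_k\int_0^\cdot L^{a,k}\,dN^{a,k}
\]
is required to satisfy $\sup_t|\varphi_t|\in L^2$.
\end{definition}

The investor starts with cash $x_0$ and liquidates at time $T$. By integration by parts, her terminal wealth is $x_0+G$, where
\begin{equation}\label{gain}
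G=\int_0^T\varphi_-\,dS+\sum_{i,k}\int_0^TL^{i,k}m^{i,k}\,dN^{i,k}-\int_{[0,T]}s\,d(M^b+M^a)-s_T|\varphi_T|.
\end{equation}

\subsection{Preferences}

We consider two criteria. The first is standard in market making (cf.\ \cite{CJP,GP}):
\begin{equation}\label{J}
J=E\Big[G-\int_0^T\int_0^{\varphi_t}c_t(x)\,dx\,dt\Big].
\end{equation}

\begin{assumption}\label{ass:cost}
The marginal inventory cost $c(x)$ is bounded and predictable for each $x\in\R$, and nondecreasing in $x$. Uniformly in $(\omega,t)$, it is Lipschitz in $x$ and tends to $\pm\infty$ as $x\to\pm\infty$.
\end{assumption}

The second criterion is the expected utility $E[U(x_0+G)]$, for the class of utilities used in \cite{KMK}:

\begin{assumption}\label{ass:U}
$U\in C^2(\R)$ satisfies $U'>0$, and $-U''/U'$ lies between two positive constants. We write $\gamma=-U''(x_0)/U'(x_0)$.
\end{assumption}

\section{Main Results}\label{sec:main}

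For a bounded optional process $Y$, let $\pi^{i,k}(Y)$ be the predictable density of the compensator of $\int Y\,dN^{i,k}$. It is the execution rate at level $k$ times the expected value of $Y$ upon execution. The maps $\pi^{i,k}$ are linear, $\pi^{i,k}(Y)=\alpha^{i,k}Y$ for predictable $Y$, and \eqref{nested} gives
\begin{equation}\label{pimono}
\pi^{i,1}(Y)\ge\dots\ge\pi^{i,n+1}(Y)=0\qquad\text{for }Y\ge0.
\end{equation}
If a share is worth $S+Y$ to the investor, then bidding for it or offering it at level $k$ yields expected gains at the rates
\[
g^{b,k}(Y)=\pi^{b,k}(m^{b,k}+Y),\qquad g^{a,k}(Y)=\pi^{a,k}(m^{a,k}-Y).
\]
Set $H^i(Y)=\max_{k\le n+1}g^{i,k}(Y)\ge0$. For regular $Y$ and $x\neq0$, define
\[
r^x(Y)=\D Y+\mu-c(x)+H^a(Y)-H^b(Y),\qquad
w^x(Y)=\begin{cases}H^b(Y)+r^x(Y)^+,&x>0,\\ H^a(Y)+r^x(Y)^-,&x<0.\end{cases}
\]
The shadow price of share $x$ is $S+Y^x$, where $Y^x$ solves
\begin{equation}\label{BSDE}
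|Y|\le s,\qquad Y_T=-\sgn(x)s_T,\qquad r^x(Y)\le0\text{ on }\{Y<s\},\qquad r^x(Y)\ge0\text{ on }\{Y>-s\}.
\end{equation}
This is a scalar backward equation with two reflecting barriers. The equations for different shares are not coupled. Let $k^i_t(x)$ be the largest maximizer of $k\mapsto g^{i,k}_t(Y^x)$ in $\{1,\dots,n+1\}$.

\begin{theorem}\label{thm:exact}
Suppose Assumptions \ref{ass:market} and \ref{ass:cost} hold. Then \eqref{BSDE} has a unique regular solution $Y^x$ for each $x\ne0$. There are versions such that $Y^x$ and $k^a(x)$ are nonincreasing in $x$, and $k^b(x)$ is nondecreasing. Set
\[
\beta^{b,k}=\sup\{x:k^b(x)\le k\},\qquad \beta^{a,k}=\inf\{x:k^a(x)\le k\},
\]
and consider the following policy.
\begin{enumerate}
\item[(i)] Limit orders are placed according to
\begin{equation}\label{orders}
\sum_{j\le k}L^{b,j}_t=(\beta^{b,k}_t-\varphi_{t-})^+,\qquad \sum_{j\le k}L^{a,j}_t=(\varphi_{t-}-\beta^{a,k}_t)^+,\qquad k=1,\dots,n.
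\end{equation}
\item[(ii)] Share $x$ is bought by a market order whenever it is not held and $Y^x=s$. It is sold by a market order whenever it is held and $Y^x=-s$.
\end{enumerate}
This policy defines a strategy with bounded position, which maximizes $J$ over all strategies. The maximum is
\begin{equation}\label{value}
J^*=\int_\R E\Big[\int_0^Tw^x_t(Y^x)\,dt\Big]dx.
\end{equation}
\end{theorem}

We next turn to expected utility. Fix $\vt\in(0,1)$, consider a family of markets indexed by $\eps\in(0,1)$, and write
\[
\eta=\eps^{1-\vt}.
\]
The index $\eps$ is suppressed, and $C$ denotes positive constants that do not depend on it.

\begin{assumption}\label{ass:scale}
Each market satisfies Assumption \ref{ass:market}, and
\[
s,\ |d^{i,k}|,\ |\Delta S|\le C\eps,\qquad \alpha^{i,k}\le C\eps^{-\vt},\qquad |\mu|,\ |\D s|\le C\eta.
\]
Moreover, $S=S_0+\int_0^\cdot\sigma\,dW+R$ for a Brownian motion $W$ and a predictable $\sigma$ with $1/C\le\sigma\le C$. The martingale parts of $R$ and $s$ have predictable quadratic variations with $d\langle\cdot\rangle_t\le C\eta^2dt$.
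\end{assumption}

Since $\eps^{2-\vt}\le\eta^2$, this allows the mid price and the spread to jump by amounts of order $\eps$ at every trade.

\begin{theorem}\label{thm:utility}
Suppose Assumptions \ref{ass:U} and \ref{ass:scale} hold. Let $G^*$ and $J^*$ be the gain and the value of the strategy from Theorem \ref{thm:exact} for $c(x)=\gamma\sigma^2x$. Then $J^*=O(\eta^2)$ and, as $\eps\to0$,
\[
E[U(x_0+G^*)]=U(x_0+J^*)+o(\eta^2).
\]
Every family of strategies whose positions are bounded uniformly in $\eps$ satisfies
\[
E[U(x_0+G)]\le U(x_0+J^*)+o(\eta^2).
\]
\end{theorem}

For the closed form, we let the rescaled market parameters be independent of $\eps$, as in \cite{KMK}. The expected margins in \eqref{psi} are $e^{i,k}=\pi^{i,k}(m^{i,k})/\alpha^{i,k}$ for $k\le n$.

\begin{assumption}\label{ass:slow}
The filtered probability space and the processes $\sigma$, $\mu/\eta$, $s/\eps$, $e^{i,k}/\eps$, and $\eps^\vt\alpha^{i,k}$ do not depend on $\eps$. The half-spread is continuous, and $\eps^\vt\nu^{i,k}\ge1/C$ for $k\le n$.
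\end{assumption}

\begin{theorem}\label{thm:explicit}
In the setting of Theorem \ref{thm:utility}, suppose Assumption \ref{ass:slow} also holds. Then
\[
J^*=E\Big[\int_0^T\rho_t\,dt\Big]+o(\eta^2),
\]
with $\rho$ from \eqref{welfare}. Let $\widehat G$ be the gain of the strategy that places the limit orders \eqref{orders} with the explicit targets \eqref{targets}, and sends no market orders before liquidation. Then $E[U(x_0+\widehat G)]=U(x_0+J^*)+o(\eta^2)$, so this strategy is optimal at the leading order.
\end{theorem}

\begin{remark}\label{rem:gain}
Take $\mu=0$, a continuous mid price, $s=2^n\eps$, $d^{i,k}=2^k\eps$, and $\alpha^{i,k}=4^{-k}\eps^{-\vt}$. Then $\psi^{i,k}=\frac23 2^k\eps$ for $k<n$ and $\psi^{i,n}=2^n\eps$, so the double sum in \eqref{welfare} is at least $\eta^2(n+2)/6$. With only one fixed bid level $j$ and one fixed ask level $k$, it equals $\eta^2(2^{-j}+2^{-k})^2\le\eta^2$.
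\end{remark}

\section{Proofs}\label{sec:proofs}

We first solve \eqref{BSDE} and show that its solutions are ordered. We then derive an identity for the payoff of a single share, and integrate it over all shares to obtain Theorem \ref{thm:exact}. The last two subsections contain the asymptotic analysis.

\subsection{Shadow Prices}

Write $F=H^b-H^a$ and $\pi=\pi^{b,1}+\pi^{a,1}$. Bound $H^b(Y)$ from below using the maximizer for $Y'$, and $H^a(Y')$ using the maximizer for $Y$. Together with \eqref{pimono}, this gives
\begin{equation}\label{F}
F(Y)-F(Y')\ge-\pi\big((Y-Y')^-\big).
\end{equation}
In particular, $|F(Y)-F(Y')|\le\pi(|Y-Y'|)$. With $B=2K\|s\|_\infty$, Assumption \ref{ass:market}(iii) yields
\begin{equation}\label{B}
g^{b,k}(-s)\le0,\qquad g^{a,k}(s)\le0,\qquad 0\le H^i(Y)\le B\quad\text{if }|Y|\le s.
\end{equation}

\begin{lemma}\label{lem:comp}
Let $D$ be regular, with $D_T\le0$ and $\D D\ge-\pi(D^-)$ on $\{D>0\}$. Then $D\le0$.
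\end{lemma}

\begin{proof}
Set $a=\|\sup_tD_t^+\|_\infty$ and fix $t$. Let $\tau_1$ be the first jump time of $N$ after $t$, let $\tau_2=\inf\{t'\ge t:D_{t'}\le0\}\le T$, and put $\tau=\tau_1\wedge\tau_2$. Then $D>0$ on $[t,\tau)$ and $D_\tau\le\int_{(t,\tau]}D\,dN$. Hence
\begin{align*}
D_t=E\Big[D_\tau-\int_t^\tau\D D\,dt'\,\Big|\,\F_t\Big]
&\le E\Big[\int_t^\tau\big(\pi(D)+\pi(D^-)\big)dt'\,\Big|\,\F_t\Big]\\
&=E\Big[\int_{(t,\tau]}D^+dN\,\Big|\,\F_t\Big]\le a\,P(\tau_1\le T\,|\,\F_t).
\end{align*}
The last probability is at most $1-e^{-KT}$, because the intensity of $N$ is at most $K$. By right-continuity, $a\le a(1-e^{-KT})$, so $a=0$.
\end{proof}

\begin{lemma}\label{lem:BSDE}
In \eqref{BSDE}, replace $c(x)$ by a bounded predictable process $c$, and the terminal value by $\xi\in\{s_T,-s_T\}$. Write $r(Y)$ for the corresponding residual.
\begin{enumerate}
\item[(i)] Let $Y,Y'$ be regular solutions for $(c,\xi)$ and $(c',\xi')$. If $\xi\le\xi'$ and $c\ge c'-\delta$ for a bounded deterministic function $\delta\ge0$, then $Y_t\le Y'_t+\int_t^T\delta\,dt'$.
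\item[(ii)] There is a unique regular solution. It satisfies $|r(Y)|\le C_0$ and $|\D Y|\le2C_0$, where $C_0=\|\mu-c\|_\infty+\|\D s\|_\infty+B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $D_t=Y_t-Y'_t-\int_t^T\delta\,dt'$. On $\{D>0\}$ we have $Y>-s$ and $Y'<s$, so the two residuals satisfy $r\ge0\ge r'$. There, by \eqref{F},
\[
\D D=F(Y)-F(Y')+(c-c'+\delta)+(r-r')\ge-\pi\big((Y-Y')^-\big)\ge-\pi(D^-).
\]
Now apply Lemma \ref{lem:comp}.

(ii) Uniqueness follows from (i). For $l\in\mathbb N$, consider the penalized equation
\[
Y^l_t=E\Big[\xi-\int_t^T\big(F(Y^l)+c-\mu+r^l\big)dt'\,\Big|\,\F_t\Big],\qquad r^l=l(Y^l-s)^+-l(Y^l+s)^-.
\]
For $\lambda>K+l$, its right-hand side is a contraction on the bounded c\`adl\`ag adapted processes with the norm $\|\sup_te^{\lambda t}|Y_t|\|_\infty$. So it has a regular solution.

Let $D=Y^l-s-C_0/l$. On $\{D>0\}$ we have $r^l\ge C_0$. Since $|F(s)|\le B$, it follows that $\D D\ge F(Y^l)-F(s)\ge-\pi(D^-)$ there. Lemma \ref{lem:comp} gives $D\le0$. The same argument applies to $-s-C_0/l-Y^l$. Thus
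\[
|Y^l|\le s+C_0/l,\qquad |r^l|\le C_0.
\]
Next, let $D=Y^l-Y^{l'}-C_0/l-C_0/l'$. On $\{D>0\}$ we have $Y^l>-s$ and $Y^{l'}<s$, so $r^l\ge0\ge r^{l'}$. Again Lemma \ref{lem:comp} gives $D\le0$.

Therefore $Y^l$ converges uniformly to a c\`adl\`ag process $Y$ with $|Y|\le s$ and $Y_T=\xi$, and $F(Y^l)\to F(Y)$ uniformly. Along a subsequence, $r^l$ converges weakly in $L^2(dP\otimes dt)$ to a predictable $r$ with $|r|\le C_0$. Passing to the limit in $E[1_A(Y^l_{t'}-Y^l_t)]$ for $t<t'$ and $A\in\F_t$ shows that $Y$ is regular with $\D Y=F(Y)+c-\mu+r$. On $\{Y<s\}$, we have $(r^l)^+\to0$ boundedly, so $r\le0$ there. Likewise, $r\ge0$ on $\{Y>-s\}$.
\end{proof}

We now fix the versions in Theorem \ref{thm:exact}. Choose $\bar x>0$ such that
\begin{equation}\label{xbar}
\min\{c(\bar x),-c(-\bar x)\}\ge\|\mu\|_\infty+\|\D s\|_\infty+B.
\end{equation}
For $|x|\ge\bar x$, the process $-\sgn(x)s$ then solves \eqref{BSDE}. By Lemma \ref{lem:BSDE}(i), the map $x\mapsto Y^x$ is nonincreasing, and Lipschitz in the uniform norm on each open half-line. The maps $x\mapsto g^{i,k}(x):=g^{i,k}(Y^x)$ are Lipschitz there as well. For $x<x'$, \eqref{pimono} shows that
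\begin{equation}\label{crossing}
g^{b,k}(x)-g^{b,k}(x')\quad\text{and}\quad g^{a,k}(x')-g^{a,k}(x)\quad\text{are nonnegative and nonincreasing in }k.
\end{equation}
For rational $x,x'$, these relations and \eqref{B} hold simultaneously outside a $P$-null set for $Y$ and a predictable $dP\otimes dt$-null set for $g$. On these sets, put $Y^x=-\sgn(x)s$ and $g^{i,k}(x)=0$, respectively. Extension by continuity gives jointly measurable versions for which the relations hold everywhere.

If $x<x'$ and $j<k=k^b(x)$, then \eqref{crossing} implies
\[
g^{b,k}(x')-g^{b,j}(x')\ge g^{b,k}(x)-g^{b,j}(x)\ge0.
\]
Hence $k^b(x')\ge k^b(x)$. In the same way, $k^a$ is nonincreasing. By \eqref{B}, $k^b(x)=n+1$ for $x\ge\bar x$ and $k^a(x)=n+1$ for $x\le-\bar x$. In particular, the targets are predictable, with $\beta^{b,k}\le\bar x$ and $\beta^{a,k}\ge-\bar x$.

\subsection{Trading a Single Share}

Fix $x\ne0$, and set $\iota=1_{\{x<0\}}$ and $\xi=-\sgn(x)s_T$. A \emph{policy for share $x$} consists of predictable levels $k^b,k^a\in\{1,\dots,n+1\}$ and a c\`adl\`ag adapted process $I\in\{0,1\}$ with $I_{0-}=\iota$, which indicates whether the share is held. Its limit order executions and its market orders are
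\[
n^b_t=(1-I_{t-})\Delta N_t^{b,k^b_t},\qquad n^a_t=I_{t-}\Delta N_t^{a,k^a_t},\qquad o_t=\Delta I_t-n^b_t+n^a_t.
\]
We require $E[\sum_t|o_t|]<\infty$, where sums run over $t\in[0,T]$. The payoff of the policy is
\[
J^x=E\Big[\int_0^T(I-\iota)(\mu-c(x))\,dt+\sum_t\big(n^bm^{b,k^b}+n^am^{a,k^a}-s|o|\big)_t+\xi(I_T-\iota)\Big].
\]

\begin{lemma}\label{lem:identity}
For every such policy and every regular process $Y$,
\begin{equation}\label{identity}
J^x=E\Big[\int_0^T\big(w^x(Y)-\ell\big)dt-\sum_t\big(s|o|-Yo\big)_t+(\xi-Y_T)(I_T-\iota)\Big],
\end{equation}
where, with all terms evaluated at $Y$,
\[
\ell=(1-I)\big(H^b-g^{b,k^b}+(r^x)^+\big)+I\big(H^a-g^{a,k^a}+(r^x)^-\big)\ge0.
\]
In particular, $J^x\le E[\int_0^Tw^x(Y)\,dt]$ if $|Y|\le s$.
\end{lemma}

\begin{proof}
Integration by parts gives
\begin{equation}\label{parts}
Y_T(I_T-\iota)=\int_0^T(I_--\iota)\,dY+\sum_tY_t(n^b_t-n^a_t+o_t).
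\end{equation}
Add the right-hand side to the expression defining $J^x$, subtract the left-hand side, and compensate the sums that involve $n^b$ and $n^a$. This yields \eqref{identity} with the integrand
\[
(I-\iota)\big(\D Y+\mu-c(x)\big)+(1-I)g^{b,k^b}+Ig^{a,k^a}.
\]
It equals $w^x-\ell$, because $\D Y+\mu-c(x)=r^x+H^b-H^a$. If $|Y|\le s$, then $s|o|-Yo\ge0$ and $(\xi-Y_T)(I_T-\iota)\le0$.
\end{proof}

\begin{lemma}\label{lem:slice}
Consider a strategy that sends market orders only at finitely many deterministic times, and never in both directions at once. Set $I^x=1_{\{x<\varphi\}}$ and assign to share $x$ the bid and ask levels
\[
\min\Big\{k:x<\varphi_-+\sum_{j\le k}L^{b,j}\Big\},\qquad \min\Big\{k:x\ge\varphi_--\sum_{j\le k}L^{a,j}\Big\},
\]
where $\min\emptyset=n+1$. The payoffs of these policies satisfy $J=\int_\R J^x\,dx$.
\end{lemma}

\begin{proof}
By \eqref{nested}, the shares bought or sold at level $k$ at a jump of $N^{i,k}$ form an interval of length $L^{i,k}$. Together, these intervals make up the change of the position due to limit orders. Hence $\int|o^x_t|\,dx$ is the size of the market order at time $t$. Moreover,
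\[
\varphi=\int(I^x-\iota)\,dx,\qquad \int_0^\varphi c(x)\,dx=\int c(x)(I^x-\iota)\,dx,\qquad -s_T|\varphi_T|=\int\xi(I^x_T-\iota)\,dx.
\]
Finally, $E[\int\varphi_-dS]=E[\int\varphi\mu\,dt]$, since $\sup|\varphi|\in L^2$. The claim now follows from Fubini's theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\emph{Step 1: The optimal policy for one share.} Use the levels $k^b(x),k^a(x)$ and define $I^x$ by
\begin{equation}\label{rule}
I^x_t=\begin{cases}1,&Y^x_t=s_t,\\ 0,&Y^x_t=-s_t,\\ I^x_{t-}+n^b_t-n^a_t,&\text{otherwise.}\end{cases}
\end{equation}
More precisely, apply this rule at time $0$, keep $I^x$ constant until $N$ jumps or $Y^x/s$ hits $1-2I^x$, apply it again, and so on. The c\`adl\`ag process $Y^x/s$ crosses $[-1,1]$ only finitely often, so the construction ends after finitely many steps. All times involved are d\'ebuts of progressive sets over the product space $\Omega\times\R$. They are therefore jointly measurable in $(\omega,x)$ after completion, and Fubini's theorem applies below.

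Let $A^x_t=\sum_{t'\le t}s_{t'}|o^x_{t'}|$. By \eqref{rule}, $s|o^x|=Y^xo^x$. Using \eqref{parts} on $(\tau,T]$, we obtain for every stopping time $\tau\le T$ that
\begin{equation}\label{BMO}
E[A^x_T-A^x_{\tau-}\,|\,\F_\tau]\le(3+KT)\|s\|_\infty+T\|\D Y^x\|_\infty.
\end{equation}
So the expected number of market orders is bounded, uniformly in $|x|\le\bar x$. Shares with $|x|\ge\bar x$ are never traded.

By \eqref{BSDE} and \eqref{rule}, $I^x=1$ on $\{r^x>0\}$ and $I^x=0$ on $\{r^x<0\}$. The levels are maximizers, so $\ell=0$ for $Y=Y^x$. By Lemma \ref{lem:identity}, this policy has the payoff
\[
J^{x,*}=E\Big[\int_0^Tw^x(Y^x)\,dt\Big],
\]
and no policy for share $x$ does better.

\emph{Step 2: The policies fit together.} We claim that $I^x\ge I^{x'}$ for $x<x'$. This holds at time $0-$, and we check that it is preserved at each of the finitely many times at which one of the two shares trades. Consider limit orders first.
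\begin{itemize}
\item If neither share is held and $x'$ is bought, then so is $x$, by \eqref{nested} and $k^b(x)\le k^b(x')$.
\item If both are held and $x$ is sold, then so is $x'$, since $k^a(x')\le k^a(x)$.
\item If only $x$ is held, at most one of the shares trades, since $N^{b,1}$ and $N^{a,1}$ have no common jumps.
\end{itemize}
The right-hand side of \eqref{rule} is nondecreasing in $Y^x_t$ and in $I^x_{t-}+n^b_t-n^a_t$. As $Y^x\ge Y^{x'}$, market orders also preserve the ordering, and the claim follows.

Now define
\[
\varphi^*=\int(I^x-\iota)\,dx,\qquad M^b_t=\int\sum_{t'\le t}(o^x_{t'})^+dx,\qquad M^a_t=\int\sum_{t'\le t}(o^x_{t'})^-dx.
\]
Then $|\varphi^*|\le\bar x$, and $M^b,M^a$ are integrable by \eqref{BMO}. All three processes are adapted, and c\`adl\`ag by dominated convergence. By the claim, $I^x_t=1_{\{x<\varphi^*_t\}}$ for $x\ne\varphi^*_t$, and likewise for left limits. The shares that are bid for at levels up to $k$ thus have Lebesgue measure $(\beta^{b,k}-\varphi^*_-)^+$, and similarly for offers. So $\varphi^*$ is the position of the strategy with limit orders \eqref{orders} and market orders $M^b,M^a$. The computation in Lemma \ref{lem:slice} shows that its value is $\int J^{x,*}dx$, which is \eqref{value}.

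\emph{Step 3: No strategy does better.} For strategies as in Lemma \ref{lem:slice}, this follows from that lemma and Step 1. Given an arbitrary strategy, keep its limit orders and postpone each market order to the next point of the grid $\{jT/l:0\le j\le l\}$. The terminal position is unchanged. As $l\to\infty$, the new positions converge to $\varphi$ at all continuity points of $M^b-M^a$. They are dominated by $\sup|\varphi|+2\sup|M^b-M^a|$, which is in $L^2$ because $N_T$ is. The cost of the market orders converges in $L^1$, since $s$ is bounded and right-continuous. So the values converge to $J$. Netting simultaneous purchases and sales only increases them. Hence $J\le J^*$. \qed

\subsection{Proof of Theorem \ref{thm:utility}}

Set $u(y)=(U(x_0+y)-U(x_0))/U'(x_0)$, so that $u(0)=0$, $u'(0)=1$, and $u''(0)=-\gamma$. Write $\|\varphi\|^2=E[\int_0^T\varphi^2dt]$ for processes and $\|\cdot\|_p$ for the norm of $L^p(P)$. Since $B\le C\eta$, we can take $\bar x=C\eta$ in \eqref{xbar}, so $|\varphi^*|\le C\eta$.

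\emph{Step 1: First-order conditions.} The strategies form a convex cone, on which $G$ is positively homogeneous and superadditive. Rescaling the optimal strategy, or adding a small multiple of any other strategy, cannot increase $J$. Therefore
\begin{equation}\label{FOC}
J^*=\frac\gamma2E\Big[\int_0^T(\sigma\varphi^*)^2dt\Big]=O(\eta^2),\qquad E[G]\le\gamma E\Big[\int_0^T\sigma^2\varphi\varphi^*dt\Big]\quad\text{for all strategies.}
\end{equation}
It thus suffices to show that $E[u(G^*)]=J^*+o(\eta^2)$ and $E[u(G)]\le J^*+o(\eta^2)$.

\emph{Step 2: A decomposition of gains.} For a priori estimates, we use the shadow price of \cite[Section 4.2]{KMK}. Let $\chi_t=-1$ if the last jump of $N$ in $[0,t]$ was a jump of $N^{b,1}$, and $\chi_t=1$ otherwise. Then
\[
d(S+\chi s)=\sigma\,dW+d\bar R,\qquad d\bar R=dR+\chi_-\,ds+s\,d\chi.
\]
By Assumption \ref{ass:scale}, $\bar R$ has jumps bounded by $C\eps$, drift bounded by $C\eta$, and a martingale part with $d\langle\cdot\rangle\le C\eta^2dt$. Integration by parts in \eqref{gain} gives
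\begin{equation}\label{decomp}
G=G^W+G^R-Q,\qquad G^W=\int_0^T\varphi_-\sigma\,dW,\qquad G^R=\int_0^T\varphi_-\,d\bar R,
\end{equation}
where
\[
Q=\sum_{i,k}\int L^{i,k}(s-m^{i,k})\,dN^{i,k}+\int s(1-\chi)\,dM^b+\int s(1+\chi)\,dM^a+s_T(|\varphi_T|+\chi_T\varphi_T).
\]
We have $\|G^R\|_2\le C\eta\|\varphi\|$, and $Q\ge0$ by Assumption \ref{ass:market}(iii).

\emph{Step 3: Expansion of the utility.} We claim that $E[u(G)]=J+o(\eta^2)$ for every family of strategies with
\begin{equation}\label{small}
|\varphi|,\ L^{i,k}\le C\eta,\qquad \Big\|\int s\,d(M^b+M^a)\Big\|_p\le Cp\eta^2\quad\text{for all }p\in\mathbb N.
\end{equation}
Indeed, the bound on the intensities gives $E[\exp(\eps^\vt N_T)]\le C$. As $\eps\eta=\eps^\vt\eta^2$, it follows that $\|Q\|_p\le Cp\eta^2$. The process $\eta^{-1}\int\varphi_-\,d(S+\chi s)$ has uniformly bounded drift, jumps, and predictable quadratic variation, and hence uniformly bounded exponential moments. Thus $E[\exp(a|G|/\eta)]\le C$ for some $a>0$.

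By Assumption \ref{ass:U}, $|u(y)-y+\gamma y^2/2|\le y^2\varpi(|y|)$ for a function $\varpi$ with $\varpi(0+)=0$ and $\varpi(y)\le Ce^{Cy}$. Uniform integrability now yields
\[
E[u(G)]=E[G]-\frac\gamma2E[G^2]+o(\eta^2).
\]
Since $\|G-G^W\|_2\le C\eta^2$, we have $E[G^2]=E[\int\sigma^2\varphi^2dt]+O(\eta^3)$, which proves the claim.

To verify \eqref{small} for the optimal strategy, we use the energy inequality \cite[VI.105]{DM}: if an adapted nondecreasing c\`adl\`ag process $A$ with $A_{0-}=0$ satisfies $E[A_T-A_{\tau-}|\F_\tau]\le a$ for all stopping times $\tau\le T$, then $E[A_T^p]\le p!\,a^p$. By Lemma \ref{lem:BSDE}(ii), the bound in \eqref{BMO} is at most $C\eta$ for $|x|\le\bar x$. Hence $\|A^x_T\|_p\le Cp\eta$. Integrating over $|x|\le\bar x=C\eta$ gives \eqref{small}. So $E[u(G^*)]=J^*+o(\eta^2)$.

\emph{Step 4: A priori bounds for competitors.} Take a family with $|\varphi|\le C$. As $J^*\ge0$, we may assume that $E[u(G)]\ge0$, and then $E[G]\ge0$. Put $\bar G=G^W+G^R\ge G$. Concavity and $u''(0)<0$ imply $u(y)\le y-(y^2\wedge|y|)/C$. Since $E[u(\bar G)]\ge0$, we get
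\[
E\big[\bar G^2\wedge|\bar G|\big]\le CE[\bar G]\le C\eta\|\varphi\|.
\]
The Burkholder--Davis--Gundy inequality gives $E[\bar G^4]\le C$. By H\"older's inequality on $\{|\bar G|>1\}$, it follows that $E[\bar G^2]\le C(\eta\|\varphi\|)^{2/3}$. On the other hand, $\|\bar G\|_2\ge\|G^W\|_2-\|G^R\|_2\ge\|\varphi\|/C$ for small $\eps$. Therefore
\begin{equation}\label{apriori}
\|\varphi\|\le C\eta^{1/2},\qquad E[|G^R|]\le C\eta^{3/2},\qquad E[Q]\le E[\bar G]\le C\eta^{3/2}.
\end{equation}

\emph{Step 5: The upper bound.} Let $Z=\gamma\int_0^T\varphi^*_-\sigma\,dW$, and let $\zeta$ be its truncation at $\pm\eta^{2/3}$. Since $P(|Z|>a)\le2\exp(-a^2/(C\eta^2))$, we have $\|Z-\zeta\|_2=o(\eta^2)$. As $z\to0$,
\[
\sup_y\{u(y)-(1-z)y\}=\frac{z^2}{2\gamma}+o(z^2).
\]
Moreover, $E[\zeta^2]\le E[Z^2]=2\gamma J^*$ by \eqref{FOC}. Hence
\[
E[u(G)]\le E[(1-\zeta)G]+J^*+o(\eta^2).
\]
By \eqref{decomp},
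\[
E[(1-\zeta)G]=\big(E[G]-E[ZG^W]\big)+E[(Z-\zeta)G^W]+E[\zeta(Q-G^R)].
\]
The first term is nonpositive by \eqref{FOC}, and the second is $o(\eta^2)$. By \eqref{apriori}, the third is at most $C\eta^{2/3+3/2}=o(\eta^2)$. \qed

\subsection{Proof of Theorem \ref{thm:explicit}}

Write $\Gamma=\gamma\sigma^2$ and, for $p\in\R$,
\[
h^b(p)=\max_{k\le n+1}\alpha^{b,k}(e^{b,k}+p),\qquad h^a(p)=\max_{k\le n+1}\alpha^{a,k}(e^{a,k}-p),\qquad q(p)=\frac{\mu+h^a(p)-h^b(p)}\Gamma.
\]
For continuous regular $Y$, we have $H^i(Y)=h^i(Y)$ and $r^x(Y)=\D Y+\Gamma(q(Y)-x)$. Since $s$ is continuous, \eqref{B} shows that $h^b=0$ on $(-\infty,-s]$ and $h^a=0$ on $[s,\infty)$.

\emph{Step 1: The targets.} In the maximum defining $h^b(p)$, level $j$ is strictly better than level $l>j$ if and only if $-p$ is less than the ratio in \eqref{psi}. The largest maximizer is at most $k$ if and only if some $j\le k$ is strictly better than all $l>k$, that is, if $p>-\psi^{b,k}$. For $h^a$, the corresponding condition is $p<\psi^{a,k}$. This determines the slopes of these piecewise linear functions, and gives
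\begin{equation}\label{h}
h^b(p)=\sum_k\nu^{b,k}(\psi^{b,k}+p)^+,\qquad h^a(p)=\sum_k\nu^{a,k}(\psi^{a,k}-p)^+.
\end{equation}
So the targets \eqref{targets} are $\beta^{b,k}=q(-\psi^{b,k})$ and $\beta^{a,k}=q(\psi^{a,k})$. They are bounded by $C\eta$. As $\psi^{i,k}$ is nondecreasing in $k$ and $q$ is nonincreasing, \eqref{orders} defines nonnegative order sizes. Let $\widehat J$ be the value of this strategy, and $\widehat J^x$ the payoffs of its shares from Lemma \ref{lem:slice}.

The function $q$ is continuous and maps onto $\R$. Let $p(x)$ be the smallest solution of $q(p)=x$. Unless $x$ equals one of the targets, $x<\beta^{b,k}$ is equivalent to $p(x)>-\psi^{b,k}$, and $x>\beta^{a,k}$ to $p(x)<\psi^{a,k}$. In that case, the explicit strategy posts share $x$ at a level attaining $h^b(p(x))$ if it is not held, and $h^a(p(x))$ if it is. Put $x=\eta y$. The processes $\beta^{i,k}/\eta$ do not depend on $\eps$. For almost every $y$, the exception is therefore a $dP\otimes dt$-null set for all $\eps$.

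\emph{Step 2: The payoff of one share.} Fix such a $y\ne0$. Set $\bar w^x=h^b(p(x))$ if $x>0$, and $\bar w^x=h^a(p(x))$ if $x<0$. The bounded predictable processes $\bar w^x/\eta$ and $f=p(x)/s$ do not depend on $\eps$. Define
\[
f^l_t=l\int_{(t-1/l)^+}^tf_{t'}\,dt',\qquad Y=sf^l.
\]
Then $f^l\to f$ in $L^1(dP\otimes dt)$ as $l\to\infty$. The process $Y$ is continuous and regular, with $|Y|+|\D Y|\le C_l\eps$, because $s/\eps$ is a fixed regular process. Here and below, constants may depend on $y$.

Apply \eqref{identity} to the explicit strategy. The functions $h^i$ and $p\mapsto\alpha^{i,k}(e^{i,k}\pm p)$ have Lipschitz constants at most $C\eps^{-\vt}$. By Step 1 and $q(p(x))=x$, both $\ell$ and $|w^x(Y)-\bar w^x|$ are thus at most $C\eta|f^l-f|+C_l\eps$. There are no market orders, and the terminal term is at most $C_l\eps$ in absolute value. Since $\eps/\eta\to0$, letting first $\eps\to0$ and then $l\to\infty$ gives
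\begin{equation}\label{lower}
\widehat J^x=E\Big[\int_0^T\bar w^x\,dt\Big]+o(\eta).
\end{equation}

For an upper bound, repeat the construction with $f=\bar p/s$, where $\bar p$ is the projection of $p(x)$ onto $[-s,s]$. Then $|Y|\le s$. With $\bar r=\Gamma(q(\bar p)-x)$, we have
\[
h^b(\bar p)+\bar r^+=h^b(p(x)),\qquad h^a(\bar p)+\bar r^-=h^a(p(x)).
\]
This is clear if $|p(x)|\le s$. If $p(x)>s$, then $h^a$ vanishes at both points and $\bar r=h^b(p(x))-h^b(s)\ge0$. The case $p(x)<-s$ is symmetric. So again $|w^x(Y)-\bar w^x|\le C\eta|f^l-f|+C_l\eps$, and the last assertion of Lemma \ref{lem:identity} yields
\begin{equation}\label{upper}
J^{x,*}\le E\Big[\int_0^T\bar w^x\,dt\Big]+o(\eta).
\end{equation}

The quantities $\widehat J^x$, $J^{x,*}$, and $\bar w^x$ vanish for $|y|\ge C$ and are bounded by $C\eta$, uniformly in $y$. We can therefore integrate \eqref{lower} and \eqref{upper} over $y$, using dominated convergence and Fatou's lemma. As $\widehat J\le J^*$, both $\widehat J$ and $J^*$ equal
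\[
E\Big[\int_0^T\int_\R\bar w^x\,dx\,dt\Big]+o(\eta^2).
\]

\emph{Step 3: Summing over the shares.} Let $p_0=p(0)$, $a=h^a(p_0)$, and $b=h^b(p_0)$, so that $b-a=\mu$. Substituting $x=q(p)$ and integrating by parts, we find
\begin{align*}
\Gamma\int_\R\bar w^x\,dx&=\int_{-\infty}^{p_0}h^b\,d(h^b-h^a)+\int_{p_0}^\infty h^a\,d(h^b-h^a)\\
&=\frac{b^2}2+\frac{a^2}2-ab+\int_\R h^a\,dh^b
=\frac{\mu^2}2+\sum_{j,k}\nu^{b,j}\nu^{a,k}\int_{-\psi^{b,j}}^\infty(\psi^{a,k}-p)^+dp=\Gamma\rho,
\end{align*}
where we used \eqref{h}. This proves the formula for $J^*$. The explicit strategy satisfies \eqref{small}, so $E[u(\widehat G)]=\widehat J+o(\eta^2)=J^*+o(\eta^2)$. \qed

\section{Partial Execution}\label{sec:partial}

So far, an incoming order has executed everything at the levels it reaches. We now limit its volume, and return to a fixed market and the criterion \eqref{J}.

Let $V,V_1,V_2,\dots$ be i.i.d.\ with values in $(0,\infty]$ and independent of $\F_T$. Their law has a bounded density $\phi$ on $(0,\infty)$, and may have an atom at infinity. The $j$-th incoming order works through the investor's orders at the levels it reaches, starting from level $1$, until it has traded $V_j$ shares. The volume $V_j$ is revealed at this time, and strategies may use the enlarged filtration. In the position and in \eqref{gain}, the order sizes are replaced by the executed amounts.

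The shares now interact, because each one waits behind those that are closer to the current position. This interaction can be absorbed into the inventory cost.

\begin{theorem}\label{thm:partial}
Suppose Assumptions \ref{ass:market} and \ref{ass:cost} hold. There is a bounded predictable field $z_t(x)$, nondecreasing and uniformly Lipschitz in $x$, such that the solutions $Y^x$ of \eqref{BSDE} for the marginal cost $c+z$ satisfy
\begin{equation}\label{z}
z(x)=\int_0^\infty\big(H^a(Y^{x-v})-H^b(Y^{x+v})\big)\phi(v)\,dv.
\end{equation}
The policy of Theorem \ref{thm:exact} for the cost $c+z$ maximizes the criterion $J$ with the cost $c$ under partial execution.
\end{theorem}

\begin{proof}
\emph{Step 1: The fixed point.} Let $\mathcal Z$ be the set of predictable fields that are bounded by $B$, nondecreasing in $x$, and Lipschitz in $x$ with constant $2B\|\phi\|_\infty$. It is complete for the norm $\|\sup_xe^{\lambda t}|z_t(x)|\|_{L^\infty(dP\otimes dt)}$. For $z\in\mathcal Z$, the cost $c+z$ satisfies Assumption \ref{ass:cost}. Write $H^i(x)=H^i(Y^x)$ for the corresponding solutions, and $\Psi(z)$ for the right-hand side of \eqref{z}.

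By \eqref{B} and \eqref{crossing}, the functions $H^a$ and $H^b$ take values in $[0,B]$ and are nondecreasing and nonincreasing, respectively. Hence $\int_\R|H^i(v+\delta)-H^i(v)|\,dv\le B|\delta|$, and $\Psi(z)\in\mathcal Z$. If $z$ and $z'$ are at distance $\delta$, then Lemma \ref{lem:BSDE}(i) shows that the corresponding solutions differ by at most $\delta e^{-\lambda t}/\lambda$. So $\Psi(z)$ and $\Psi(z')$ are at distance at most $2K\delta/\lambda$. For $\lambda>2K$, the map $\Psi$ is a contraction. Let $z$ be its fixed point.

\emph{Step 2: Verification.} Define
\[
\Phi_t(y)=\int_0^\infty\Big(\int_{y+v}^\infty H^b_t(x)\,dx+\int_{-\infty}^{y-v}H^a_t(x)\,dx\Big)\phi(v)\,dv.
\]
This is finite, because $H^b(x)=0$ for $x\ge\bar x$ and $H^a(x)=0$ for $x\le-\bar x$. By \eqref{z}, $\Phi_t'=z_t$.

By independence, all martingales remain martingales in the enlarged filtration. Slice a strategy as in Lemma \ref{lem:slice}. Share $x$ is now executed if its level is reached and the volume exceeds $|x-\varphi_{t-}|$. After the $(j-1)$-th order and up to the $j$-th, predictable processes depend on the volumes only through $V_1,\dots,V_{j-1}$. Integrating out $V_j$, we see that \eqref{identity} holds for $Y=Y^x$ and the cost $c+z$, with $g^{i,k}$ replaced by $\theta^xg^{i,k}$ in $\ell$. Here $\theta^x_t$ is the value of $v\mapsto P(V>v)$ at $|x-\varphi_{t-}|$. Consequently,
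\begin{equation}\label{loss}
\ell\ge(1-\theta^x)\big((1-I^x)H^b(x)+I^xH^a(x)\big).
\end{equation}
For almost every $t$, the integral of the right-hand side over $x$ is $\Phi_t(\varphi_t)$.

Let $\widetilde J$ be the value of the strategy for the cost $c+z$, and $\widetilde J^*$ the number \eqref{value} for that cost. We have shown that $\widetilde J\le\widetilde J^*-E[\int_0^T\Phi(\varphi)\,dt]$. Since $\Phi'=z$,
\begin{equation}\label{bound}
J=\widetilde J+E\Big[\int_0^T\big(\Phi(\varphi)-\Phi(0)\big)dt\Big]\le\widetilde J^*-E\Big[\int_0^T\Phi(0)\,dt\Big].
\end{equation}
Postponing market orders does not affect the executed amounts. So \eqref{bound} extends to all strategies, as in Step 3 of the proof of Theorem \ref{thm:exact}.

Finally, construct the candidate by \eqref{rule}, from one incoming order to the next. At each of them, the executed shares form an interval adjacent to $\varphi_{t-}$. So $I^x$ remains nonincreasing in $x$. The estimate \eqref{BMO} is unchanged, and we obtain a strategy as before. For it, \eqref{loss} is an equality and the last two terms in \eqref{identity} vanish. It therefore attains the bound \eqref{bound}.
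\end{proof}

In the simplest case, the effect of finite volumes can be computed.

\begin{proposition}\label{prop:cube}
Let $S$ be a continuous square-integrable martingale, $n=1$, $d^{i,1}=s$, $\alpha^{i,1}=\alpha$, and $c(x)=\Gamma x$, for positive constants $s,\alpha,\Gamma$. Let $V$ be exponential with mean $\bar v$, and set
\[
\beta=\bar v\bigg(\Big(1+\frac{6\alpha s}{\Gamma\bar v}\Big)^{1/3}-1\bigg).
\]
For every horizon $T$, the strategy with $L^{b,1}=\beta-\varphi_-$, $L^{a,1}=\beta+\varphi_-$, and no market orders attains the maximum of $J$ up to at most $s\beta$.
\end{proposition}

\begin{proof}
Set $p(x)=-\sgn(x)s$ for $|x|>\beta$, and
\[
p(x)=-\frac\Gamma{2\alpha}\Big(\Big(1+\frac\beta{\bar v}+\frac{\beta^2}{2\bar v^2}\Big)x-\frac{x^3}{6\bar v^2}\Big)\qquad\text{for }|x|\le\beta.
\]
By the choice of $\beta$, this function is continuous and nonincreasing. Define $\hat p(x)=p(x)+\Gamma x/(2\alpha)$ for $|x|\le\beta$, and $\hat p(x)=p(x)+\sgn(x)\Gamma\beta e^{-(|x|-\beta)/\bar v}/(2\alpha)$ otherwise. Then $\hat p$ is bounded and continuously differentiable, and $\hat p-\bar v^2\hat p''=p$. Hence $\hat p(x)=\frac12E[p(x+V)+p(x-V)]$.

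Take the constant processes $Y^x=p(x)$. Then $H^b=\alpha(s+p)$ and $H^a=\alpha(s-p)$, and \eqref{z} gives $z=-2\alpha\hat p$. The residual for the cost $c+z$ is $r^x=2\alpha(\hat p(x)-p(x))-\Gamma x$. It vanishes for $|x|\le\beta$ and has the sign of $-x$ otherwise. So all conditions in \eqref{BSDE} hold except the terminal one.

Step 2 of the preceding proof therefore applies, with the terminal term of \eqref{identity} retained. This term is nonpositive for every strategy. For the stated strategy, its integral over $x$ is at least $-s|\varphi_T|\ge-s\beta$.
\end{proof}

As $\bar v\to\infty$, the position limit $\beta$ tends to the boundary $2\alpha s/\Gamma$ of \cite{KMK}, which is linear in the spread and the arrival rate. As $\bar v\to0$, it is asymptotic to $(6\alpha s\bar v^2/\Gamma)^{1/3}$. So when incoming orders are small relative to the investor's capacity to bear risk, her position limit grows only with the cube root of these parameters.

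\begin{thebibliography}{99}\small

\bibitem{AS} M. Avellaneda and S. Stoikov. High-frequency trading in a limit order book. \emph{Quant. Finance}, 8:217--224, 2008.

\bibitem{BG} P. Bergault and O. Gu\'eant. Size matters for OTC market makers: general results and dimensionality reduction techniques. \emph{Math. Finance}, 31:279--322, 2021.

\bibitem{BMR} B. Biais, D. Martimort, and J.-C. Rochet. Competing mechanisms in a common value environment. \emph{Econometrica}, 68:799--837, 2000.

\bibitem{BM} S. L. Brumelle and J. I. McGill. Airline seat allocation with multiple nested fare classes. \emph{Oper. Res.}, 41:127--137, 1993.

\bibitem{CJP} \'A. Cartea, S. Jaimungal, and J. Penalva. \emph{Algorithmic and High-Frequency Trading}. Cambridge University Press, 2015.

\bibitem{CW} P. Cheridito and M. Weiss. Multi-level market making with reinforcement learning. arXiv:2608.18195, 2026.

\bibitem{CK} J. Cvitani\'c and I. Karatzas. Backward stochastic differential equations with reflection and Dynkin games. \emph{Ann. Probab.}, 24:2024--2056, 1996.

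\bibitem{DM} C. Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential B}. North-Holland, 1982.

\bibitem{GLF} O. Gu\'eant, C.-A. Lehalle, and J. Fernandez-Tapia. Dealing with the inventory risk: a solution to the market making problem. \emph{Math. Financ. Econ.}, 7:477--507, 2013.

\bibitem{GP} F. Guilbaud and H. Pham. Optimal high-frequency trading in a pro-rata microstructure with predictive information. \emph{Math. Finance}, 25:545--575, 2015.

\bibitem{GJN} I. Guo, S. Jin, and K. Nam. Macroscopic market making. arXiv:2307.14129, 2023.

\bibitem{GT} X. Guo and P. Tomecek. Connections between singular control and optimal switching. \emph{SIAM J. Control Optim.}, 47:421--443, 2008.

\bibitem{HMS} M. Herdegen, J. Muhle-Karbe, and F. Stebegg. Liquidity provision with adverse selection and inventory costs. arXiv:2107.12094, 2021.

\bibitem{HS} T. Ho and H. R. Stoll. Optimal dealer pricing under transactions and return uncertainty. \emph{J. Financ. Econ.}, 9:47--73, 1981.

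\bibitem{KW} I. Karatzas and H. Wang. Connections between bounded-variation control and Dynkin games. In \emph{Optimal Control and Partial Differential Equations}. IOS Press, 2001.

\bibitem{KMK} C. K\"uhn and J. Muhle-Karbe. Optimal liquidity provision. \emph{Stochastic Process. Appl.}, 125:2493--2515, 2015. arXiv:1309.5235.

\bibitem{KS} C. K\"uhn and M. Stroh. Optimal portfolios of a small investor in a limit order market: a shadow price approach. \emph{Math. Financ. Econ.}, 3:45--72, 2010.

\bibitem{MMR} J. Milionis, C. C. Moallemi, and T. Roughgarden. A Myersonian framework for optimal liquidity provision in automated market makers. arXiv:2303.00208, 2023.

\bibitem{MT} A. Muharremoglu and J. N. Tsitsiklis. A single-unit decomposition approach to multiechelon inventory systems. \emph{Oper. Res.}, 56:1089--1103, 2008.

\bibitem{My} R. B. Myerson. Optimal auction design. \emph{Math. Oper. Res.}, 6:58--73, 1981.

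\bibitem{PRS} S. Pulido, M. Rosenbaum, and E. Sfendourakis. Understanding the worst-kept secret of high-frequency trading. arXiv:2307.15599, 2023.

\end{thebibliography}

\end{document}
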